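# A $k$-Step Time Reversal Game Retains a $d^{-1/(2k+1)}$ Fraction of the Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Yair & Michaeli (2021) showed that contrastive divergence (CD) trains a discriminator to detect whether a chain has been reversed in time, and that this game remains valid when the chain is inexact. Any procedure can therefore serve as the generator. We determine how much this freedom is worth. For $d$-dimensional Gaussian models with condition number $\kappa$, the best generator that evaluates $k$ gradients retains a fraction of order $\min\{1,k^2/(\kappa d^{1/(2k+1)})\}$ of the Fisher information, with universal constants. The impossibility half covers all adaptive randomized generators, multi-class versions of the game, and Metropolis-Hastings rejection. The rate is attained by a leapfrog chain whose step sizes are the component values of a Butterworth filter. If the discriminator sees only the endpoints of the chain, the sharp exponent becomes $1/(4k-1)$.

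## 1 Introduction

CD (Hinton, 2002) fits an unnormalized model by comparing each data sample with the end of a short Markov chain. Yair & Michaeli (2021) derived its update from a classification problem that extends conditional noise contrastive estimation (Ceylan & Gutmann, 2018). A generator runs a chain from a data sample, and a discriminator guesses the direction of time. Detailed balance makes this task as hard as possible, but it is not needed for correctness. Without it, each chain is simply weighted by the probability assigned to the wrong direction.

This leaves the generator with a design problem. A chain is informative only if it travels far and its direction is hard to detect. How well can both be achieved with $k$ evaluations of the model's gradient?

Existing results do not answer this question. Statistical analyses of CD assume an exact kernel with a given mixing rate (Jiang et al., 2018; Glaser et al., 2024). Studies of the contrastive distribution do not bound its cost (Chehab et al., 2022; Olmin et al., 2024). The $d^{-1/3}$ scaling of Langevin proposals (Roberts & Rosenthal, 1998) and its analogues for Hamiltonian Monte Carlo (Beskos et al., 2013; Lee et al., 2021) concern particular samplers. The closest bounds that hold for all algorithms count the queries needed to draw a Gaussian sample from scratch (Chewi et al., 2023; Zhou & Suzuki, 2026). Our generator is handed an exact sample, and its budget may be a small constant.

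Here we solve the design problem for Gaussian models, up to universal constants. The main idea is that a set of points which could have been generated in two different orders defines a polynomial matrix whose inverse is also polynomial. This matrix is nearly orthogonal on the spectrum of the model. It must then stay bounded far outside the spectrum, which forces the two orders to start at nearby points.

## 2 Background

### 2.1 The Information in a Contrastive Game

Let $p=\mathcal N(\mu,A^{-1})$ on $\mathbb R^d$, with $I\preceq A\preceq\kappa I$. The score for $\mu$ is $f(x)=A(x-\mu)$, and the Fisher information is $A$. A generator extends a data sample $X_0\sim p$ to a chain $(X_0,\dots,X_k)$. The discriminator is shown a *view* $Z$ and must identify the data sample. We consider three views:

- $Z_{\rm rev}$ is the chain up to reversal. This is the game of Yair & Michaeli.
- $Z_{\rm set}$ is the multiset $\{X_0,\dots,X_k\}$, as in ranking versions of noise contrastive estimation.
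- $Z_{\rm end}$ is the unordered pair $\{X_0,X_k\}$.

We work at the equilibrium where the model equals the data distribution. With the generator held fixed, the gradient of the discriminator's log-likelihood is $f(X_0)-\mathbb E[f(X_0)\mid Z]$. The Fisher information of the game is therefore
$$J=\mathbb E\,\mathrm{Cov}\big(f(X_0)\mid Z\big)\preceq A. \tag{1}$$
A coarser view has a larger $J$. For the two binary views, let $\alpha$ be the posterior probability of the wrong order and let $\delta=f(X_0)-f(X_k)$. The gradient is then the adjusted CD update $\alpha\delta$, and
$$J=\mathbb E\big[\alpha(1-\alpha)\,\delta\delta^\top\big]. \tag{2}$$

Other update rules cannot extract more from the same view (cf. Godambe, 1976). Suppose $\mathbb E[u\mid Z]=0$, and let $H=\mathbb E[uf(X_0)^\top]$ be the sensitivity of $u$ to the mean of the data. Subtracting $\mathbb E[f(X_0)\mid Z]$ from $f(X_0)$ leaves $H$ unchanged, so Cauchy–Schwarz gives
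$$H^\top\mathrm{Cov}(u)^{-1}H\preceq J. \tag{3}$$
The left side is the inverse of the usual sandwich covariance of the estimator defined by $u$.

We define the *efficiency* as $\operatorname{tr}A^{-1}/\operatorname{tr}J^{-1}\in[0,1]$, and as $0$ if $J$ is singular. It compares the asymptotic mean squared error of maximum likelihood with that of the game.

### 2.2 Generators with a Gradient Budget

A *$k$-step generator* is any randomized procedure of the following form. It knows $d$ and $\kappa$ and receives $X_0$. For $j=0,\dots,k-1$, it observes $\nabla\log p(X_j)$ and chooses $X_{j+1}$. It may use its whole history and unlimited computation, but has no other access to the model. It also knows the energy differences between queried points, since for a Gaussian these are determined by the gradients.

Let $\mathcal E_{\rm rev}$, $\mathcal E_{\rm set}$ and $\mathcal E_{\rm end}$ denote the supremum over $k$-step generators of the worst-case efficiency over $(\mu,A)$. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and universal.

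## 3 The Value of the Game

Sec. 3.1 states the results. Secs. 3.2 and 3.3 prove that no generator does better, and Sec. 3.4 constructs optimal generators.

### 3.1 Two Sharp Rates

Assume $k\ge1$, $\kappa\ge2$ and $d\ge C_0k^5$, where $C_0$ is a large universal constant. Write
$$\Phi_\nu=\min\Big\{1,\ \frac{k^2}{\kappa\,d^{1/\nu}}\Big\}.$$

**Observation 1.** $\mathcal E_{\rm rev}\asymp\mathcal E_{\rm set}\asymp\Phi_{2k+1}$.

**Observation 2.** $\mathcal E_{\rm end}\asymp\Phi_{4k-1}$.

Thus a binary time reversal task is as good as a choice among all $k+1$ points. For $\kappa=2$, a constant efficiency takes order $\log d/\log\log d$ steps in all three games. There are three further consequences.

First, rejection does not avoid Observation 1. Given $k$ Metropolis-Hastings (MH) steps with gradient-based proposals, let the chain consist of $X_0$ and the $k$ proposals, and let $Y$ be the final state. Reverse the accepted moves, keeping each rejected proposal attached to the state where it was made. By detailed balance this preserves the law of the run. It also preserves $Z_{\rm set}$ and exchanges $X_0$ with $Y$. Hence the CD update $u=f(X_0)-f(Y)$ satisfies $\mathbb E[u\mid Z_{\rm set}]=0$, and (3) applies.

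Second, Observation 2 bounds CD with *every* exactly reversible kernel that makes $k-1$ queries, wherever it makes them. Such a kernel is a $k$-step generator with $\mathbb E[\delta\mid Z_{\rm end}]=0$.

Third, the bounds apply to MCMC itself. When $\Phi_\nu$ is small, our proof gives a model with $\operatorname{tr}(\Pi J\Pi)\le Cd\,\Phi_\nu$. Here $\Pi$ projects onto the eigenspace of $A$ with eigenvalue $1$, which has dimension at least $d/2$. If $X_0$ and $Y$ are exchangeable given $Z$, then $\mathbb E|\Pi(Y-X_0)|^2\le4\operatorname{tr}(\Pi J\Pi)$. Using linear test functions, the two types of transition above have worst-case spectral gaps at most $C\Phi_{2k+1}$ and $C\Phi_{4k-1}$.

### 3.2 From Generators to Polynomials

Set $(n,\nu)=(2k+1,2k+1)$ for the set view, and $(n,\nu)=(4k,4k-1)$ for the endpoint view. If $\Phi_\nu\ge c$, there is nothing to rule out. Otherwise, App. A provides numbers $1<s_0<\dots<s_n\le\sqrt\kappa$, $\rho\ge1$ and $\Gamma$ with two properties.

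- **(N1)** A vector-valued polynomial of degree at most $n$ with norm at most $1$ at the *nodes* $\pm s_i$ has norm at most $\Gamma$ on $\mathcal I=[-\rho\sqrt\kappa,\rho\sqrt\kappa]$.
- **(N2)** We have $\rho^2\ge c\,d^{1/\nu}$, and $B:=8k\Gamma\rho^{\nu-n}$ satisfies $B\le C\sqrt d/k$.

Let $\Lambda$ be diagonal, with each $s_i^2$ repeated $\lfloor d/(2n+2)\rfloor$ times and all remaining entries equal to $1$. Draw $A=O\Lambda O^\top$ with $O$ Haar orthogonal, and independently draw $\mu\sim\mathcal N(0,R^2I)$. We use the coordinates $z_j=O^\top(X_j-\mu)$, and write $\Pi$ for the projection onto the eigenspace with eigenvalue $1$.

Say that a chain is *built from* $\xi_0,\dots,\xi_k$ if $\xi_0=\Lambda^{1/2}z_0$ and, for some real coefficients,
$$z_j=z_0+\sum_{i<j}\big[a_{ji}(z_i-z_0)+b_{ji}\Lambda z_i\big]+c_j\xi_j,\qquad 1\le j\le k. \tag{4}$$
The coefficients may depend on everything. The next step uses the standard conditioning argument for random rotations, which also underlies the block Krylov reduction of Chewi et al. (2023).

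**Observation 3.** *For any generator, the probability space can be extended to carry independent $\mathcal N(0,I)$ vectors $\xi_0,\dots,\xi_k$ from which the chain is built, except on an event of probability at most $\sqrt d/R$.*

*Proof.* Given $(O,z_0)$, the sample $X_0$ has law $\mathcal N(Oz_0,R^2I)$. Replacing this by $\mathcal N(0,R^2I)$, with $\mu=X_0-Oz_0$, changes the joint law by at most $\mathbb E|z_0|/R\le\sqrt d/R$ in total variation. By coupling, it suffices to treat this modified experiment. Condition on $X_0$, $z_0$ and the generator's random seed. Then $O$ is still Haar.

The run uses $O$ only through the products $O(\Lambda z_i)$ and $O^\top(X_i-X_0)$. In each product, the input vector is determined by the earlier products. So, just before $z_j$ is computed, $O$ is conditionally Haar subject to its known action on
$$V_j=\operatorname{span}\{z_i-z_0,\ \Lambda z_i:\ i<j\}.$$
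The component of $z_j-z_0=O^\top(X_j-X_0)$ in $V_j^\perp$ is therefore zero or has a uniformly random direction. In the first case, draw a fresh $\xi_j$ and take $c_j=0$. In the second, give this direction an independent $\chi_{\dim V_j^\perp}$ length and add an independent standard Gaussian in $V_j$. The resulting $\xi_j$ is standard Gaussian given the past, and (4) holds. ∎

For each eigenspace of $\Lambda$, project $\xi_0,\dots,\xi_k$ onto it and divide their Gram matrix by its dimension. The *distortion* $\eta$ is the least number such that all these matrices have their spectra in $[(1+\eta)^{-1},1+\eta]$. Standard Gaussian estimates (App. A) give
$$\|\eta\|_{L^5}\le Ck/\sqrt d. \tag{5}$$

We now rewrite (4) in matrix form. Discard every $\xi_j$ with $j\ge1$ and $c_j=0$. Let $s$ be either square root of an eigenvalue, and project all vectors onto that eigenspace, of dimension $d_s$. Let $Y_s$ be the matrix with rows $z_0,\dots,z_k$. Let $W_s$ have rows $sz_0=\pm\xi_0$ and the retained $\xi_j$. The matrix $G_s=W_sW_s^\top/d_s$ obeys the same spectral bounds. Solving (4) for the $z_j$, or for the $\xi_j$, gives
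$$sY_s=L(s)W_s,\qquad W_s=K(s)Y_s. \tag{6}$$
Here $L$ and $K$ are polynomial matrices that are the same for all eigenspaces. With $e=(1,0,\dots,0)$, they satisfy:

- $\deg L\le2k$, and every row of $L(0)$ equals $e$. Both follow by induction on $j$ in (4).
- $\deg K\le2$, and every row of $K(0)$ sums to zero. Indeed, its first row vanishes and its other rows involve only differences $z_i-z_0$.

### 3.3 Two Orders of the Same Points

The core of the proof is the following deterministic statement.

**Observation 4.** *Suppose that two chains $(z_j)$ and $(z'_j)$ have the same view, and that each is built from vectors of distortion at most $\eta$. Then*
$$|\Pi(z_0'-z_0)|^2\le\frac{16k^2d}{\kappa\rho^2}\,(1+\eta)\big(2+B\eta(2+\eta)\big)^2. \tag{7}$$

*Proof.* Primes refer to the second chain. We may assume $z_0'\neq z_0$. Let $m(s)$ be the row of $L(s)$ corresponding to the point $z'_0$. If $|m|\le U$ on $\mathcal I$, Bernstein's inequality bounds its derivative by $2kU/\sqrt{\rho^2\kappa-s^2}$. Integrating from $m(0)=e$ gives
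$$|m(s)-e|\le\frac{4kU|s|}{\rho\sqrt\kappa},\qquad s\in\mathcal I. \tag{8}$$
By (6), $\Pi(z_0'-z_0)=(m(1)-e)W_1$. It therefore suffices to show that we can take $U\le2+B\eta(2+\eta)$.

*The set view.* Permute the rows of $L'$ and the columns of $K'$ so that both chains use the same $Y_s$. The products $K'L$ and $KL'$ vanish at $s=0$, so
$$M(s)=K'(s)L(s)/s,\qquad N(s)=K(s)L'(s)/s$$
are polynomials of degree at most $2k+1=n$. At each node, $W_s'=M(s)W_s$ and $W_s=N(s)W'_s$. Both $W_s$ and $W'_s$ have full row rank, so $M$ and $N$ are square and mutually inverse there. There are $2n+2$ nodes and $\deg MN\le2n$. Hence $N(s)=M(s)^{-1}$ for *all* $s$.

At a node, $G'_s=MG_sM^\top$, so the singular values $\sigma$ of $M$ lie in $[(1+\eta)^{-1},1+\eta]$. The singular value decomposition gives
$$\|M^\top-N\|=\max_\sigma|\sigma-\sigma^{-1}|\le2\eta.$$
Since $M^\top-N$ has degree at most $n$, (N1) shows that $\max_\sigma|\sigma-\sigma^{-1}|\le2\eta\Gamma$ throughout $\mathcal I$. Thus $\|M\|\le1+2\eta\Gamma$ on $\mathcal I$. The first row of $M$ is $m$, which gives the required bound on $U$.

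*The endpoint view.* Now $z'_0=z_k$ and $z'_k=z_0$. Let $m$ and $m'$ be the last rows of $L$ and $L'$. Let $U\ge1$ be the maximum of $|m|$ and $|m'|$ on $\mathcal I$. At a node, compute the difference of the squared lengths of the projected endpoints using each chain in turn:
$$(m-e)G_s(m+e)^\top=-(m'-e)G'_s(m'+e)^\top.$$
Since $G_s$ and $G'_s$ are within $\eta$ of the identity, the polynomial $q=|m|^2+|m'|^2-2$ satisfies
$$|q|\le\eta\,\big(|m-e|\,|m+e|+|m'-e|\,|m'+e|\big)$$
at the nodes. There, $mG_sm^\top$ is the first diagonal entry of $G'_s$, so $|m|\le1+\eta$. Also, (8) gives $|m-e|\le4kU/\rho$. The same bounds hold for $m'$. Therefore $|q|\le8k\eta(2+\eta)U/\rho$ at the nodes. As $\deg q\le4k=n$, (N1) yields $U^2\le2+B\eta(2+\eta)U$. Dividing by $U$ completes the proof. ∎

*Proof of the upper bounds in Observations 1 and 2.* Given $(\mu,O,Z)$, draw a conditionally independent copy of the chain together with its vectors $\xi_j$. By (1),
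$$2\,\mathbb E\operatorname{tr}(\Pi J\Pi)=\mathbb E|\Pi(z_0'-z_0)|^2.$$
The two copies have the same law, so the larger of their distortions also satisfies (5). By (N2), $\|B\eta\|_{L^5}\le C$. Hölder's inequality then bounds the mean of the right side of (7) by $Cdk^2/(\kappa\rho^2)$. By Cauchy–Schwarz, the exceptional events of Observation 3 contribute at most $Cd(\sqrt d/R)^{1/2}$.

Taking $R$ large, some model $(\mu,A)$ has $\operatorname{tr}(\Pi J\Pi)\le Cdk^2/(\kappa d^{1/\nu})$. Finally, $(J^{-1})_{ii}\ge1/J_{ii}$ in an eigenbasis of $A$, so
$$\operatorname{tr}J^{-1}\ge(d/2)^2/\operatorname{tr}(\Pi J\Pi).$$
Since $\operatorname{tr}A^{-1}\le d$, the efficiency is at most $C\Phi_\nu$. The reversal view is covered because $\mathcal E_{\rm rev}\le\mathcal E_{\rm set}$. ∎

### 3.4 Generators That Attain the Bounds

The proof suggests making $M^\top-M^{-1}$ a multiple of $s^{2k+1}$. A classical filter design does exactly this. Put
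$$\gamma_j=2\sin\frac{(2j-1)\pi}{4k+2}\quad(1\le j\le2k+1),\qquad h_*=\frac{d^{-1/(4k+2)}}{10\sqrt\kappa}.$$

> **Butterworth CD-$k$.** Draw $v\sim\mathcal N(0,I)$ and $h$ uniform on $[0,h_*]$. For $j=0,\dots,k$:
> 1. Set $v\leftarrow v+h\gamma_{2j+1}\nabla\log p(X_j)$.
> 2. If $j<k$, set $X_{j+1}=X_j+h\gamma_{2j+2}\,v$.
>
> Let $\Delta$ be the total change in $|v|^2/2-\log p(X)$. Weight the CD update by $\alpha=1/(1+e^{\Delta})$.

The gradient at $X_k$ is needed only for the weight, as in adjusted Langevin CD. For $k=1$ the chain is a Langevin step.

Each operation preserves volume, and the sequence $(\gamma_j)$ is a palindrome. Running the algorithm and negating the final velocity is therefore a volume-preserving involution that reverses the chain. So $\alpha$ is the exact posterior probability of the wrong order for a discriminator that also sees $h$ and the velocities. This holds for any differentiable model, Gaussian or not. Showing these extra variables can only decrease $J$.

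**Observation 5.** *For every $(\mu,A)$, Butterworth CD-$k$ has $J\succeq c\,\Phi_{2k+1}A$. There is also a $k$-step generator whose endpoint game has $J\succeq c\,\Phi_{4k-1}A$ for every $(\mu,A)$.*

The proof is in Apps. B and C, and it completes Observations 1 and 2.

Tuning leapfrog coefficients on the harmonic oscillator is an established technique (Blanes et al., 2008, 2014; Mannseth et al., 2016), as is randomizing the integration time to avoid resonances (Mackenzie, 1989). What Observation 1 adds is that no other use of $k$ gradients improves on this scheme by more than a constant factor.

## 4 Illustration on the Standard Gaussian

To measure the gap to existing practice, take $p=\mathcal N(0,I)$ and run adjusted CD-$k$ with the Langevin step $x\mapsto(1-t)x+\sqrt{2t}\,\xi$, where $0<t\le1$. The odds of the wrong order telescope to
$$w=\exp\big(-t(|X_k|^2-|X_0|^2)/4\big),$$
and $\alpha(1-\alpha)=w/(1+w)^2\le\sqrt w/2$.

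In each coordinate, $X_k$ equals $PX_0$ plus noise of variance $V$, where $P=(1-t)^k$ and $V=(1-P^2)/(1-t/2)\le2kt$. Multiply the joint density of this pair by its factor of $\sqrt w$. The result is a Gaussian with total mass $(1+Vt^2/16)^{-1/2}$. Its precision matrix has diagonal entries $1/V+t/4$ and off-diagonal entries $-P/V$. After normalization, the displacement thus has variance at most $2V$.

By symmetry, $J$ is a multiple of $I$. Using (2) and $t\ge V/2k$, the efficiency is at most
$$V\Big(1+\frac{Vt^2}{16}\Big)^{-d/2}\le\frac{V}{1+dV^3/(128k^2)}\le6\Big(\frac{k^2}{d}\Big)^{1/3}.$$
Additional Langevin steps therefore never improve the exponent. The table compares the rates for bounded $\kappa$. Yair & Michaeli used $k=5$ in their experiments.

| | $k=1$ | $k=2$ | $k=5$ |
|---|---|---|---|
| Adjusted Langevin CD (at most) | $d^{-1/3}$ | $d^{-1/3}$ | $d^{-1/3}$ |
| Best time reversal game | $d^{-1/3}$ | $d^{-1/5}$ | $d^{-1/11}$ |
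| Best endpoint game | $d^{-1/3}$ | $d^{-1/7}$ | $d^{-1/19}$ |

For an exact reversible chain, Yair & Michaeli noted that the discriminator needs only the endpoints. The last two rows show that under a gradient budget, the intermediate points help it, and so limit what the generator can achieve.

## 5 Conclusion

We have determined the best efficiency of the time reversal game under a gradient budget, jointly in the budget, the dimension and the condition number. For every fixed $k\ge2$ it exceeds that of adjusted Langevin CD by a power of the dimension. Neither rejection nor a multi-class discriminator improves it further.

The impossibility results apply to any model class that contains these Gaussians. They concern contrastive updates with black-box generators, and do not restrict other estimators or generators that are given the model's structure. The matching rates are proved only for Gaussians. Butterworth CD remains a valid game for other models, whereas the endpoint game needs a marginal density that is generally unavailable.

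## References

- W. R. Bennett. Transmission network. U.S. Patent 1,849,656, 1932.
- A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli*, 2013.
- S. Blanes, F. Casas, A. Murua. On the linear stability of splitting methods. *Found. Comput. Math.*, 2008.
- S. Blanes, F. Casas, J. M. Sanz-Serna. Numerical integrators for the hybrid Monte Carlo method. arXiv:1405.3153, 2014.
- C. Ceylan, M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. *ICML*, 2018.
- O. Chehab, A. Gramfort, A. Hyvärinen. The optimal noise in noise-contrastive learning is not what you think. arXiv:2203.01110, 2022.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
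- P. Glaser, K. H. Huang, A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024.
- V. P. Godambe. Conditional likelihood and unconditional optimum estimating equations. *Biometrika*, 1976.
- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- G. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 2002.
- B. Jiang, T.-Y. Wu, Y. Jin, W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Ann. Statist.*, 2018.
- Y. T. Lee, R. Shen, K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.
- P. Mackenzie. An improved hybrid Monte Carlo method. *Phys. Lett. B*, 1989.
- J. Mannseth, T. Kleppe, H. Skaug. On the application of higher order symplectic integrators in Hamiltonian Monte Carlo. arXiv:1608.07048, 2016.
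- G. Matthaei, L. Young, E. Jones. *Microwave Filters, Impedance-Matching Networks, and Coupling Structures*. 1964.
- A. Olmin, J. Lindqvist, L. Svensson, F. Lindsten. On the connection between noise-contrastive estimation and contrastive divergence. arXiv:2402.16688, 2024.
- G. Roberts, J. Rosenthal. Optimal scaling of discrete approximations to Langevin diffusions. *JRSS B*, 1998.
- O. Yair, T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. *ICLR*, 2021.
- H. Zhou, T. Suzuki. On complexity of Gaussian sampling. arXiv:2610.20492, 2026.

## A The Nodes and the Distortion

**Nodes.** Suppose first that $d^{1/(2\nu)}\ge88$. Take $\rho=d^{1/(2\nu)}/88$ and $s_i=\sqrt\kappa\,(\frac34+\frac{i}{4n})$, which exceeds $1$ because $\kappa\ge2$. Lagrange interpolation at the positive nodes gives (N1) with $\Gamma=(44\rho)^n$, since
$$\sum_{i=0}^n\frac{(2\rho)^n(4n)^n}{i!\,(n-i)!}=\frac{(16\rho n)^n}{n!}\le(44\rho)^n.$$
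Then $\Gamma\rho^{\nu-n}\le44\cdot2^{-\nu}\sqrt d$, which gives (N2).

Now suppose that $d^{1/(2\nu)}<88$. If $\kappa\le(2n+2)^2$, then $\Phi_\nu\ge c$. Otherwise take $\rho=1$, and let the $\pm s_i/\sqrt\kappa$ be the zeros of the Chebyshev polynomial of degree $2n+2$. The least positive zero is $\sin\frac{\pi}{4n+4}\ge\frac1{2n+2}$, so $s_0>1$. The Lebesgue constant of these nodes is at most $\Gamma=1+\frac2\pi\log(2n+2)$. This gives (N1), and (N2) follows from $d\ge C_0k^5$.

**Proof of (5).** Let $W$ be an $r\times D$ standard Gaussian matrix with $2\le r\le D/2$, and let $G=WW^\top/D$. We use two published bounds.

- All singular values of $W$ are within $\sqrt r+t$ of $\sqrt D$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001, Thm. II.13).
- For $t\ge1$, $\mathbb P\big(\|G^{-1}\|>(2et)^2\big)\le t^{-(D-r+1)}$ (Halko et al., 2011, Prop. 10.4).

We have $r=k+1$ and at most $4k+2$ eigenspaces, each with $D\ge cd/k$. By union bounds, $\max_s\|G_s-I\|$ has $L^{10}$ norm at most $Ck/\sqrt d$, and $\max_s\|G_s^{-1}\|$ has $L^{10}$ norm at most $C$. Here $G_s$ is formed from all $k+1$ vectors. Since $\eta\le\max_s\|G_s-I\|\,(1+\|G_s^{-1}\|)$, Cauchy–Schwarz gives (5).

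## B The Information in Butterworth CD

In this appendix and the next, $n$ denotes the order of a filter.

**Butterworth polynomials.** Let $\varphi_j=(2j-1)\pi/(2n)$ and
$$b_n(\zeta)=\prod_{j=1}^n(\zeta+\sin\varphi_j-i\cos\varphi_j).$$
This polynomial has positive coefficients and $b_n(0)=1$. Write $b_n(is)=P_n(s)+iS_n(s)$, with $P_n$ even and $S_n$ odd. Then
$$P_n^2+S_n^2=1+s^{2n}. \tag{9}$$
We use the classical ladder formula (Bennett, 1932; Matthaei et al., 1964, Ch. 4). With $\gamma_j=2\sin\varphi_j$, it states that $b_n(\zeta)$ is half the sum of the four entries of the alternating $n$-fold product
$$\begin{pmatrix}1&0\\ \gamma_1\zeta&1\end{pmatrix}\begin{pmatrix}1&\gamma_2\zeta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \gamma_3\zeta&1\end{pmatrix}\cdots. \tag{10}$$

Let $\psi(s)$ be the continuous argument of $b_n(is)$, with $\psi(0)=0$. Then
$$\psi'(s)=\sum_j\frac{\sin\varphi_j}{|is+\sin\varphi_j-i\cos\varphi_j|^2}.$$
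For $0\le s\le\frac12$ the denominators lie in $[\frac14,\frac94]$. Also, $\sum_j\sin\varphi_j=1/\sin\frac\pi{2n}\in[2n/\pi,n]$. Hence $n/4\le\psi'\le4n$ on this range. Since $S_n^2\ge\sin^2\psi$, a change of variables gives
$$\int_0^1S_n(\tau s)^2\,d\tau\ \ge\ \frac1{4ns}\int_0^{ns/4}\sin^2u\,du\ \ge\ \frac{\min\{1,n^2s^2\}}{900}. \tag{11}$$
The last step uses $1-\frac{\sin x}{x}\ge\min\{1,x^2\}/7$.

**Small log-odds suffice.** Suppose that $\delta$ is linear, and the log-odds $\Delta$ quadratic, in a centered Gaussian vector. We have $\alpha(1-\alpha)\ge\frac14(1-\Delta^2/4)$. For any vector $a$, Cauchy–Schwarz and Gaussian hypercontractivity give
$$\mathbb E[(a^\top\delta)^2\Delta^2]\le9\sqrt3\,\mathbb E(a^\top\delta)^2\,\mathbb E\Delta^2.$$
So by (2),
$$\mathbb E\Delta^2\le\tfrac1{10}\quad\Longrightarrow\quad J\succeq\tfrac18\,\mathbb E[\delta\delta^\top]. \tag{12}$$

*Proof of the first part of Observation 5.* Take $n=2k+1$ and condition on $h$. Along an eigenvector of $A$ with eigenvalue $\lambda$, let $x$ be the centered coordinate scaled to unit variance, and let $s=h\sqrt\lambda\le\frac1{10}$. The operations are $v\leftarrow v-\gamma_jsx$ and $x\leftarrow x+\gamma_jsv$.

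Their product $M$ has determinant $1$. Its diagonal entries are equal, because the palindrome property gives $M^{-1}=\operatorname{diag}(1,-1)\,M\operatorname{diag}(1,-1)$. The product (10) at $\zeta=is$ has the same diagonal, and off-diagonal entries $iM_{12}$ and $-iM_{21}$. Thus
$$M=\begin{pmatrix}P_n&S_n+E\\-S_n+E&P_n\end{pmatrix}$$
for some $E$. From (9) and $\det M=1$ we get $E^2=s^{2n}\le10^{-6}/d$.

The singular values of $M$ are $\sqrt{1+E^2}\pm|E|$. This coordinate therefore contributes mean $2E^2$ and variance $4E^2+8E^4$ to $\Delta$. The coordinates are independent, so (12) applies for every $h$.

The displacement of $x$ has variance at least $(S_n+E)^2\ge S_n^2/2-10^{-4}s^2$. By (11), its average over $h$ is at least $c\min\{1,n^2h_*^2\lambda\}\ge c\,\Phi_{2k+1}$. Different coordinates are uncorrelated, so $\mathbb E[\delta\delta^\top]\succeq c\,\Phi_{2k+1}A$. ∎

## C An Optimal Generator for the Endpoint Game

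*Proof of the second part of Observation 5.* Let $s_*=c_0d^{-1/(8k-2)}$, where $c_0\le\frac18$ is a small universal constant. For an eigenvalue $\lambda$, put $s=s_*\sqrt{\lambda/\kappa}$. We will choose polynomials $P$ and $\epsilon$ in $\lambda$ such that, with $V=1+\epsilon-P^2$:

- **(a)** $P(0)=1$ and $\deg P\le k$. Also, $V/\lambda$ is a polynomial of degree at most $2k-2$ that is nonnegative on $\mathbb R$.
- **(b)** On $[1,\kappa]$, we have $V\ge c\min\{1,k^2s^2\}$ and $\epsilon^2/V\le1/(20d)$.

*Why this suffices.* By (a), $V/\lambda=Q_1^2+Q_2^2$ for real polynomials of degree at most $k-1$. With independent standard Gaussian vectors $\xi_1,\xi_2$, we want
$$X_k-\mu=P(A)(X_0-\mu)+Q_1(A)\xi_1+Q_2(A)\xi_2.$$
This has the form $X_k-X_0=\sum_{i<k}A^iu_i$, where each $u_i$ is a known combination of $\nabla\log p(X_0)$, $\xi_1$ and $\xi_2$. Horner's rule
$$X_{j+1}=X_0+A(X_j-X_0)+u_{k-1-j}$$
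is a $k$-step generator, because $A(X_j-X_0)$ is a difference of observed gradients.

In each standardized eigen-coordinate, the endpoints satisfy $x'=Px+\sqrt V\,v$ with $v$ standard normal. This coordinate contributes $\epsilon(x'^2-x^2)/(2V)$ to the log-odds $\Delta$. With $\beta=\epsilon^2/V$, the contribution has mean $\beta/2$ and variance $\beta+\beta^2/2$. By (b), $\mathbb E\Delta^2\le\frac1{10}$. The displacement has variance at least $V\ge c\,\Phi_{4k-1}$, so (12) gives the claim.

*The case $d\ge k^{8k}$.* Take $P=P_{2k}(s)$ and $\epsilon=s^{4k}$. By (9), $V=S_{2k}(s)^2$, so (a) holds. Here $ks_*\le c_0$, so $\psi(s)\le1$ and $\sqrt V\ge\sin\psi(s)\ge ks/4$. Therefore
$$d\epsilon^2/V\le16\,d\,s_*^{8k-2}=16\,c_0^{8k-2},$$
which gives (b).

*The case $d<k^{8k}$.* Now $k\ge2$. Take $n=2k-1$, $P=\int_0^1P_n(\tau s)\,d\tau$ and $\epsilon=s^{2n}$. For $\lambda\ge0$, Jensen's inequality and (9) give $V\ge\int_0^1S_n(\tau s)^2d\tau\ge0$. For $\lambda<0$, we have $\epsilon<0$ because $n$ is odd, and $P\ge1$ because $b_n$ has positive coefficients. So $V<0$ there. As $V(0)=0$ and $V$ has degree $2k-1$ in $\lambda$, (a) holds.

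The first part of (b) follows from (11). For the second, $d^{1/(8k-2)}\le k^2$, so
$$d\epsilon^2/V\le C\,d\,s_*^{8k-6}\le C\,c_0^{8k-6}k^8.$$
For small enough $c_0$, this is at most $\frac1{20}$ for all $k\ge2$. ∎
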